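# Formal verification of hardware with three periodic clocks is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far verification can be automated in the model that Schmaltz used to prove a FlexRay interface correct. In this model each clock has a constant but unknown period within a fraction $\delta$ of its nominal value. A sample that violates the set-up or hold time resolves to an arbitrary bit. For every rational $\delta\in(0,1/2]$ and all rational register timing parameters allowed by the model, we prove that safety is undecidable for designs with three clocks. The hard designs have no feedback: two fixed senders each toggle their own wire every eight cycles, and a finite-state receiver samples both wires. No algorithm even separates the designs that tolerate a clock deviation of 50% from those that fail within $\delta$. For two clocks we give a decision procedure, so the number three is optimal. As a by-product, it is undecidable whether a finite automaton accepts a prefix of some pair of Sturmian words.

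## 1 Introduction

A circuit with one clock is a finite-state machine, and model checking decides its safety. A circuit with several clocks also depends on real numbers, namely the clock periods, and on the resolution of metastable samples. Schmaltz [1] formalized these effects and used his model to verify a gate-level interface for FlexRay bit-clock synchronization. The model allows any finite number of units, and it has been reused for a fault-tolerant scheduler [2].

The method of [1] has two parts. A theorem prover derives digital facts from the analog model, for instance that two clocks slip by at most one cycle in a given interval. A model checker then analyzes the hardware under these facts. The paper ends by proposing to isolate digital conditions that would make further proofs largely automatic. This raises the question of how far the method can go. Could better digital facts, or any other technique, prove every design that is correct in the model?

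There is reason to hope so. The units have finite memory. They cannot reset, stop or tune a clock, so there is no evident place to store a number. Their view of the other clocks is also blurred by metastability.

We show that the answer is yes for two clocks and no for three. Throughout, periods are constant, as in the formal definitions of [1], and the register timing parameters are rational. We obtain three results.

1. From a polynomial $F$ and a rational $\delta\in(0,1/2]$ we compute a design with three clocks and two wires. If $F$ has no zero in positive integers, the design is safe for all clock deviations up to 50%. Otherwise it fails within deviation $\delta$ (Theorem 1, Section 6.2).
2. Every sound proof method therefore misses some correct three-clock design, and the length of a shortest failing run has no computable bound (Corollary 1, Section 6.6).
3. Safety is decidable for all designs with two clocks, with any number of wires in either direction (Theorem 2, Section 7).

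Undecidability is well known for parametric timed automata, where the automaton controls the resets of its clocks and tests them exactly. To our knowledge it was not known for free-running periodic clocks, even without metastability.

Section 2 outlines the argument and Section 3 defines the model. Sections 4 and 5 prepare the timing part and the arithmetic part of the reduction. Section 6 combines them, and Section 7 treats two clocks. Sections 8 and 9 cover earlier work and open questions.

## 2 Overview of the construction and the proof

| Symbol | Meaning |
|---|---|
| $\tau_u$, $\delta$ | period of unit $u$, bound on its deviation |
| $t_s,t_h,t_{\min},t_{\max}$ | set-up time, hold time, propagation delays |
| $x^i$ | train of pulses at level $i$ |
| $G_i=(D_i,q_i,w_i)$ | gauge: granularity and uncertainty at level $i$ |
| $A_i$ | line that gives the ideal positions of $x^i$ |
| $\tilde x,\tilde y$ | train of the second sender, and its beat |
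| $r^0_k$ | receiver cycle of strobe $k$ |
| $r^i_k$, $\sigma_i(k)$ | observed and ideal position of strobe $k$ at level $i$ |
| $Q_i$ | set of strobe numbers output by level $i$ |

*Table 1: Notations*

A finite automaton that watches many periodic signals can check sums and products of their periods. Asking whether some choice of periods makes it accept is then as hard as Hilbert's tenth problem. The task is to get many such signals from three clocks.

The first sender and the receiver produce a slow beat. This beat has a slower beat of its own, and so on, as in Euclid's algorithm. We obtain a hierarchy of clocks with widely separated frequencies. The second sender supplies a strobe that is slower still. When the strobe samples the hierarchy, aliasing brings all levels to a common time scale, and their apparent frequencies can be chosen independently.

Metastability is the obstacle. The instant at which one clock slips against another is blurred by a constant fraction of the beat period, which is too much for the next level. We use the fact that the blur has sharp ends. The receiver waits for one transition that arrives almost as early as possible, followed after a fixed number of transitions by one that arrives almost as late as possible. Such a pair locates the slip to within a bounded number of transitions. The remaining uncertainty again has sharp ends, so the step can be repeated.

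We use two classical theorems.

- **Matiyasevich [16].** The integer polynomials that have no zero in positive integers do not form a recursively enumerable set.
- **Kronecker [17].** If $1,\theta_1,\theta_2$ are linearly independent over $\mathbb Q$, then the points $n(\theta_1,\theta_2)$, $n\in\mathbb N$, visit every nonempty open subset of $(\mathbb R/\mathbb Z)^2$ infinitely often.

## 3 Asynchronous communications

### 3.1 Clocks, wires and designs

We follow [1, Sections 4 and 5]. The timing parameters are fractions of the local clock period. We fix them as nonnegative rationals with
$$t_{\min}\le t_{\max},\qquad t_s+t_h+t_{\min}+t_{\max}<1 .$$
Put $s=t_s+t_h$ and $p=t_{\max}-t_{\min}$, so that $p+s<1$. The case $p=s=0$ is ideal sampling.

**Definition 1. Design.** A design has finitely many units and wires. Each wire has an initial bit, a unit that drives it and a unit that reads it. Each unit is a deterministic finite-state machine with an initial state and a set of error states.

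Edge $c\ge0$ of unit $u$ occurs at time $c\tau_u$. At this edge the unit samples the wires it reads. These samples and its state in cycle $c$ determine its state in cycle $c+1$. Its state in cycle $c$ also determines which of the wires it drives are loaded at edge $c+1$, and with which bits.

A wire carries its initial bit until it is first loaded. A load at edge $c$ of $u$ leaves the old value in place up to and including time $(c+t_{\min})\tau_u$. The wire is then undefined up to and including time $(c+t_{\max})\tau_u$, and carries the new bit afterwards.

Suppose that unit $v$ samples a wire at edge $n$. If the wire carries one and the same bit throughout $[(n-t_s)\tau_v,(n+t_h)\tau_v]$, the sample is that bit. Otherwise the sample is *free* and may be either bit. A *run* is given by the periods and the values of the free samples.

**Definition 2. Correctness.** A design is *$\delta$-correct* if no run with all periods in $[1-\delta,1+\delta]$ reaches an error state.

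### 3.2 Trains and gauges

A *line* is an affine map $\mathbb R\to\mathbb R$ with positive slope.

**Definition 3. Trains.** A *gauge* is a triple $G=(D,q,w)$, where $D\ge1$ is an integer and $q\ge0$, $w\ge D$ are rational. A *train* in $G$ is a finite sequence $x_0<\dots<x_\ell$ of multiples of $D$. It *fits* a line $A$ if
$$A(j)\le x_j\le A(j+q)+w\qquad(0\le j\le\ell).$$
It fits *strictly* if all these inequalities are strict.

A strict fit survives small changes to the two coefficients of $A$.

### 3.3 What the receiver sees

Our design has two senders and one receiver. Each sender drives its own wire, which is initially 0. It loads the bit $j\bmod2$ at edge $8j$ for every $j\ge1$, and makes no other loads. The receiver reads both wires and drives none.

We take the receiver period as the unit of time. A receiver cycle $n\ge1$ is a *change* of a wire if samples $n-1$ and $n$ of that wire differ. Put
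$$G_1=(D_1,q_1,w_1)=(1,\;p/8,\;1+s).$$
For $P\le24$ we have
$$q_1P+w_1\le 3p+s+1<4. \tag{1}$$

**Proposition 1. Observed Changes.** *Let $0<\delta\le1/2$.*

*(a) Let a sender have period $\tau\in[1/3,3]$. Every block of consecutive changes of its wire whose gaps are at least 4 is a train in $G_1$ that fits a line of slope $8\tau$.*

*(b) Let $x,\tilde x$ be trains in $G_1$ that strictly fit lines with slopes in $(8-\delta,8+\delta)$. Then there are an integer $n_0$ and a run in which $x+n_0$ and $\tilde x+n_0$ are blocks of consecutive changes of the two wires, with gaps at least 4. The sender periods in this run are irrational and lie in $[1-\delta,1+\delta]$.*

*Proof.* Put $P=8\tau$, $\kappa(P)=t_{\min}P/8-t_h$, and for $j\ge1$
$$a_j=Pj+\kappa(P),\qquad b_j=a_j+p\tau+s .$$
Then $a_{j+1}-(b_j+1)>7\tau-2>0$. By the sampling rule, sample $n$ is 0 for $n\le a_1$, is free for $a_j<n\le b_j$, and is $j\bmod 2$ for $b_j<n\le a_{j+1}$. Each interval $(b_j,a_{j+1}]$ contains an integer, and $a_1>0$.

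It follows that all changes lie in the disjoint windows
$$I_j=(a_j,\,b_j+1]=(a_j,\;a_j+q_1P+w_1],$$
and that every window contains a change. Any integer in $I_j$ can be made its only change: give the free samples before it the old bit, and the others the new bit.

(a) By (1), two changes at distance at least 4 lie in different windows. No window is skipped, so the block occupies consecutive windows.

(b) Let the lines be $A,\tilde A$, with slopes $P,\tilde P$. Perturb the slopes so that $1,1/P,1/\tilde P$ are linearly independent over $\mathbb Q$. Give the senders the periods $P/8$ and $\tilde P/8$. By Kronecker's theorem, we can choose $n_0$ so that
$$\frac{A(0)+n_0-\kappa(P)}{P}\qquad\text{and}\qquad\frac{\tilde A(0)+n_0-\kappa(\tilde P)}{\tilde P}$$
are as close as we wish to positive integers $j_0$ and $\tilde\jmath_0$. Then $A(j)+n_0$ is as close as we wish to $a_{j_0+j}$, and the strict fit gives $x_j+n_0\in I_{j_0+j}$. Make this cycle the only change in its window, and do the same on the second wire. Both periods exceed $15/16$, so the windows are more than $7\cdot\frac{15}{16}-2>4$ apart. ∎

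## 4 Beats in the presence of metastability

Fix a rational $\delta\in(0,1/2]$ from here to the end of Section 6.

### 4.1 Levels

For each level $i\ge1$ we define a set $\mathcal N_i$ of nominal slopes, an integer $g_i$, and the next gauge
$$G_{i+1}=(D_{i+1},\,q_{i+1},\,w_{i+1}),\qquad q_{i+1}=0,\quad w_{i+1}=g_i+q_i .$$

*Level 1.* Choose an integer $g_0>2/\delta$ and a rational $N_1$ with
$$|N_1-8|<\delta/2,\qquad N_1(g_0+q_1)+w_1\in\mathbb Z .$$
This is possible because the solutions of the second condition are at most $1/g_0$ apart. Let $D_2$ be the denominator of $N_1$. Put $\mathcal N_1=\{N_1\}$ and $g_1=g_0+D_2$.

*Level $i\ge2$.* Choose a positive integer $D_{i+1}$ with $w_iD_{i+1}\in D_i\mathbb Z$. Put $\mathcal N_i=-w_i+D_i\mathbb Z$ and $g_i=D_{i+1}+1$.

For the rest of this section we fix a level and drop its index. A prime denotes the next level. In both cases, every $N\in\mathcal N$ satisfies
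$$ND'\in D\mathbb Z,\qquad Nw'+w\in D\mathbb Z,\qquad w'=g+q>D'. \tag{2}$$
Put $E=w+D+2$.

**Definition 4. Beat.** Let $x=(x_0,\dots,x_\ell)$ be a train in $G$. Let $y=(y_0,\dots,y_k)$ be a train in $G'$ with $k\ge1$, $y_0\ge0$ and $y_k+g\le\ell$. We call $y$ a *beat* of $x$ if, for some $N\in\mathcal N$, the numbers $z_j=x_j-Nj$ satisfy the following conditions.

- **(B1)** $z_{y_h+g}-z_{y_h}=Nq+w$ for $0\le h\le k$.
- **(B2)** $z_{y_{h+1}}-z_{y_h}=D$ for $0\le h<k$.
- **(B3)** $|z_{j+1}-z_j|\le E$ for $j<\ell$, and $|z_j-z_{y_h}|\le E$ whenever $y_h\le j\le y_{h+1}$.

The terms of $y$ are indices into $x$. Condition (B1) describes the early and late pair of Section 2. Condition (B2) says that no slip is skipped. Condition (B3) keeps the check finite-state.

### 4.2 Every beat fits a line

**Proposition 2. Sound Beats.** *If $x$ fits a line and $y$ is a beat of $x$, then $y$ fits a line.*

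*Proof.* Let $x$ fit $A$, and put $B(t)=A(t)-Nt$. The fit reads
$$B(j)\le z_j\le B(j+q)+Nq+w .$$
By (B2), $z_{y_h}=z_{y_0}+Dh$. Use the lower bound at $j=y_h$, and the upper bound at $j=y_h+g$ together with (B1). This gives
$$B(y_h)\le z_{y_0}+Dh\le B(y_h+w').$$
So $B$ has nonnegative slope. The cases $h=0,1$ show that it is not constant. The line $A'(h)=B^{-1}(z_{y_0}+Dh)-w'$ then satisfies $A'(h)\le y_h\le A'(h)+w'$. ∎

### 4.3 Every slow train is a beat

The next proposition shows that the whole uncertainty $w'$ can be used. This is what makes an early and late pair available at the next level.

**Proposition 3. Prescribed Beats.** *Let $y=(y_0,\dots,y_k)$ be a train in $G'$ with $k\ge1$ and $y_0\ge0$. Suppose that it strictly fits a line $A'$ of slope $P'>2w'$. Then there are $N\in\mathcal N$ and a train $x$ in $G$ such that $y$ is a beat of $x$, the train $x$ strictly fits a line of slope $N+D/P'$, and $x_{y_h}=Ny_h+Dh$ for all $h$.*

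*Proof.* Take $N=N_1$ at level 1, and any $N\in\mathcal N$ with $N>w$ at the other levels. Let $B$ be the line with $B(A'(h)+w')=Dh$. Its slope is $\eta=D/P'$, and $\eta\le\eta w'<D$. The strict fit gives $y_h<A'(h)+w'<y_h+w'$, and hence
$$Dh-D<B(y_h)<Dh<B(y_h+w')<Dh+D. \tag{3}$$
Put $A(t)=B(t)+Nt$ and $P=N+\eta$. We have $qP\le2$, because $q=0$ except at level 1, where $q<1/8$ and $P<10$.

The gaps of $y$ exceed $P'-w'>g$, so the indices $y_h$ and $y_h+g$ are all distinct. Put $\ell=y_k+g$ and
$$x_{y_h+g}=Ny_h+Dh+Nw'+w .$$
By (2), this is a multiple of $D$. For every other $j\in\{0,\dots,\ell\}$, let $x_j$ be the least multiple of $D$ greater than $A(j)$. Then (2) and (3) give $x_{y_h}=Ny_h+Dh$. Conditions (B1) and (B2) follow.

We claim that for all $j$
$$A(j)<x_j\le A(j+q)+w. \tag{4}$$
For $j=y_h+g$, the difference $A(j+q)+w-x_j$ equals $B(y_h+w')-Dh$, which lies in $(0,D)$. For the other indices, $x_j-A(j)$ lies in $(0,D]$. In both cases (4) follows from $w\ge D$ and $q\ge0$.

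By (4), the gaps of $x$ exceed $P-qP-w$. This is positive, since $P>7$ at level 1 and $P>N>w$ at the other levels. So $x$ is a train.

Also by (4), $0<z_j-B(j)\le w+2$. Hence $|z_{j+1}-z_j|\le\eta+w+2\le E$. For $y_h\le j\le y_{h+1}$, inequality (3) gives $Dh-D<z_j<Dh+D+w+2$. This proves (B3).

Finally, adding a small positive constant to $A$ makes both inequalities in (4) strict. ∎

Translating $x$ and its line by a multiple of $D$ preserves the strict fit and the beat.

### 4.4 Beats can be checked with finite memory

We encode $x$ and $y$ by a word with one letter for each integer in an interval containing $x$. The positions $x_j$ carry a mark, and the positions $x_{y_h}$ carry a second mark.

**Proposition 4. Beat Checker.** *For each level one can compute a nondeterministic finite automaton with the following property. If $x$ is a train in $G$ that fits a line, the automaton accepts exactly when $y$ is a beat of $x$.*

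*Proof.* Counting marks modulo $D'$ checks that $y$ is a train in $G'$. Bounded counters check that $k\ge1$ and $y_k+g\le\ell$. The main point is to recover the increments
$$e_j=z_{j+1}-z_j=\Delta_j-N,\qquad \Delta_j=x_{j+1}-x_j .$$

At level 1, $N$ is a constant. Condition (B3) bounds the gaps $\Delta_j$, so they can be counted.

At the other levels, fix a multiple $M$ of $D$ with $M>2w+2E$. The automaton guesses one of the finitely many classes of $\mathcal N$ modulo $M$. It counts each gap modulo $M$, and demands a number $e_j\in[-E,E]$ such that $\Delta_j-e_j$ is in the guessed class. Such a number is unique and comes from a fixed finite set.

Since $x$ fits a line and $q=0$, every gap is within $w$ of the slope of that line. The numbers $\Delta_j-e_j$ therefore differ by at most $2w+2E<M$. They are congruent modulo $M$, so they all equal one $N\in\mathcal N$. Conversely, if $y$ is a beat with parameter $N$, guessing the class of $N$ yields the true increments.

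To check (B1), the automaton remembers the last $g$ increments and second marks. To check (B2) and (B3), it adds up the increments between successive second marks, and rejects if the sum leaves $[-E,E]$. ∎

## 5 Arithmetic on periodic signals

We read a tuple of subsets of $\{0,\dots,L-1\}$ as a word of length $L$, with one bit per set in each letter. A set is *nearly periodic* if any two gaps between its consecutive elements differ by at most 1. It is *periodic* if it is the intersection of $\{0,\dots,L-1\}$ with a residue class. We number the sets from 2, to match the levels that will produce them.

**Proposition 5. Diophantine Automaton.** *From an integer polynomial $F$ one can compute $m\ge2$ and a nondeterministic finite automaton $\mathcal A_F$ reading tuples $(Q_2,\dots,Q_m)$ such that:*

*(a) if $\mathcal A_F$ accepts a tuple of nearly periodic sets, then $F$ has a zero in positive integers;*

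*(b) if $F$ has such a zero, then $\mathcal A_F$ accepts a tuple of periodic sets, for some $L\ge1$.*

*Proof.* Put $f(X)=X(X+1)$. Then $Z=XY$ is equivalent to $f(X+Y)=f(X)+f(Y)+Z+Z$. Move the negative terms of $F=0$ to the other side, add 1 to both sides, and name all intermediate results. We obtain an equisolvable system over the positive integers with equations of the forms
$$X=1,\qquad Z=f(X),\qquad Z=X+Y .$$
For each equation $Z=X+Y$, add a variable $Y^*$ and the equation $Y^*=f(Y)$.

The automaton guesses one positive position of the word for each variable, and takes it as the value of that variable. It checks that within each set all gaps have the same parity. A nearly periodic set that passes this test is a finite arithmetic progression.

An equation $X=1$ is checked directly. Every other equation has two sets $Q,Q'$ of its own.

*Equation $Z=f(X)$.* The automaton checks that the two least elements of $Q$ are $0,X$, that those of $Q'$ are $0,X+1$, and that $Z$ is the least positive element of $Q\cap Q'$. Then $Z=\operatorname{lcm}(X,X+1)=f(X)$.

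*Equation $Z=X+Y$.* The automaton checks three things:

- the two least elements of $Q$ are $0,Y$, and $Y^*\in Q$;
- $X<Z$ are consecutive elements of $Q'$;
- for consecutive elements $t<t'\le Y^*$ of $Q$, the interval $[t,t')$ contains exactly one element of $Q'$.

Put $d=Z-X$. Since $Y^*=Y(Y+1)$, there are $Y+1$ such intervals. They contain elements $o,o+d,\dots,o+Yd$ of $Q'$, with
$$0\le o<Y,\qquad Y^2\le o+Yd<Y^2+Y .$$
Thus $|Yd-Y^2|<Y$, and $d=Y$.

All these checks are finite-state, which proves (a). For (b), take $L$ larger than every value in a solution. Use the classes $X\mathbb Z$ and $(X+1)\mathbb Z$ for $Z=f(X)$, and the classes $Y\mathbb Z$ and $X+Y\mathbb Z$ for $Z=X+Y$. ∎

## 6 Undecidability proof

### 6.1 Towers and strobes

Let $m$ be given by Proposition 5. Fix an integer $C\ge1+4\max(w_2,\dots,w_m)$. The following object is what the receiver looks for in its input.

**Definition 5. Tower.** A tower consists of trains $x^1,\dots,x^m$ in $G_1,\dots,G_m$, a train $\tilde x$ in $G_1$, and a beat $\tilde y=(\tilde y_0,\dots,\tilde y_L)$ of $\tilde x$. Its *strobes* are the integers $r^0_k=\tilde x_{\tilde y_k}$ for $0\le k\le L$. We require three conditions.

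- **(T1)** For $i<m$, the train $x^{i+1}$ is a beat of $x^i$.
- **(T2)** For $i=1,\dots,m$ in turn and every $k$, there is an index $j$ with $x^i_j\le r^{i-1}_k<x^i_{j+1}$. This index is the *reading* $r^i_k$.
- **(T3)** For $i\ge2$ and $j=r^i_k$, we have $x^i_j+3C\le r^{i-1}_k\le x^i_{j+1}-3C$.

The *outputs* of the tower are the sets
$$Q_i=\{\,0\le k<L:\ r^i_{k+1}-r^i_k\text{ is odd}\,\},\qquad 2\le i\le m.$$

Translating $x^1$ and $\tilde x$ by the same integer changes neither the readings nor the outputs. The next proposition bounds the error of the first reading. Condition (T3) will absorb this error.

**Proposition 6. First Reading.** *Let a train $x^1=(x^1_0,\dots,x^1_\ell)$ in $G_1$ fit a line $A_1$ with slope in $[8/3,24]$. Let $S$ be a line with $0\le r^0_k-S(k)\le9w_2$, and put $\sigma_1=A_1^{-1}\circ S$. If the reading $r^1_k$ exists, then $|r^1_k-\sigma_1(k)|\le C$. It does exist if $C\le\sigma_1(k)\le\ell-C$.*

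*Proof.* By (1), $0\le x^1_j-A_1(j)<4$. Also $\frac83(C-1)>9w_2>4$. So $j\le\sigma_1(k)-(C-1)$ implies $x^1_j<S(k)\le r^0_k$. Likewise, $j\ge\sigma_1(k)+(C-1)$ implies $x^1_j>S(k)+9w_2\ge r^0_k$. Both claims follow. ∎

### 6.2 Main statement

**Theorem 1. Three Clocks.** *Fix rational timing parameters as in Section 3.1. From a rational $\delta\in(0,1/2]$ and an integer polynomial $F$, one can compute a receiver for the two senders of Section 3.3 with the following properties.*

*(a) If $F$ has no zero in positive integers, no error state is reachable as long as each sender period is between $1/3$ and $3$ times the receiver period. In particular, the design is $1/2$-correct.*

*(b) If $F$ has a zero in positive integers, the design is not $\delta$-correct. It has a failing run with receiver period 1 and irrational sender periods in $[1-\delta,1+\delta]$.*

*Hence $\delta$-correctness of designs with three units is undecidable for each such $\delta$.*

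The proof rests on two lemmas. Lemma 1 shows that a tower has nearly periodic outputs however the free samples are resolved. Lemma 2 shows that any tuple of periodic sets can occur as the outputs.

### 6.3 Lemma 1: Outputs are nearly periodic

**Lemma 1.** *If the trains $x^1$ and $\tilde x$ of a tower fit lines with slopes in $[8/3,24]$, then all its outputs are nearly periodic.*

*Proof.* Let $x^1$ fit $A_1$, with slope in the given range. By Proposition 2, each further $x^i$ fits a line $A_i$, and $\tilde y$ fits a line $V$.

By (B2), $r^0_k=N_1\tilde y_k+k+c_0$ for some constant $c_0$. Put $S(k)=N_1V(k)+k+c_0$. Then $0\le r^0_k-S(k)\le N_1w_2\le9w_2$. Define the lines
$$\sigma_1=A_1^{-1}\circ S,\qquad \sigma_i=A_i^{-1}\circ\sigma_{i-1}\quad(i\ge2).$$
Proposition 6 gives $|r^1_k-\sigma_1(k)|\le C$.

Let $i\ge2$, and suppose that $|r^{i-1}_k-\sigma_{i-1}(k)|\le C$. With $j=r^i_k$, condition (T3) gives
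$$A_i(j)<x^i_j+2C\le\sigma_{i-1}(k)\le x^i_{j+1}-2C<A_i(j+1),$$
where the last step uses $w_i<C$. By induction on $i$,
$$r^i_k<\sigma_i(k)<r^i_k+1\qquad(2\le i\le m,\ 0\le k\le L).$$

Fix $i\ge2$ and write $\sigma_i(t)=(2n+\theta)t+\varphi$, with $n\in\mathbb Z$ and $-1<\theta\le1$. Then $k\in Q_i$ exactly when an integer lies strictly between $\theta k+\varphi$ and $\theta(k+1)+\varphi$.

If $\theta=0$, the set $Q_i$ is empty. Otherwise the reals $t$ with $\theta t+\varphi\in\mathbb Z$ are spaced $1/|\theta|\ge1$ apart. The set $Q_i$ consists of the integer parts of those in $(0,L)$. Each of its gaps is therefore $\lfloor1/|\theta|\rfloor$ or $\lceil1/|\theta|\rceil$. ∎

### 6.4 Lemma 2: Outputs can be prescribed

**Lemma 2.** *Let $L\ge1$, and let $Q_2,\dots,Q_m$ be periodic subsets of $\{0,\dots,L-1\}$. There is a tower with these outputs in which $x^1$ and $\tilde x$ strictly fit lines with slopes in $(8-\delta,8+\delta)$.*

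*Proof.* Call a line $\sigma$ *good for $i$* if none of $\sigma(0),\dots,\sigma(L)$ is an integer and, for $0\le k<L$,
$$\lfloor\sigma(k+1)\rfloor-\lfloor\sigma(k)\rfloor\text{ is odd}\iff k\in Q_i .$$
This is an open condition on the two coefficients of $\sigma$, and it depends only on their values modulo 2. If $Q_i$ comes from the class $o_i$ modulo $d_i$, with $0\le o_i<d_i$, then
$$\lambda_i(t)=1+\frac{t-o_i-1/2}{d_i}$$
is good for $i$.

We build the tower from the top. At stage $i$, for $i=m,\dots,2$, we have the following data:

- trains $x^i,\dots,x^m$, each a beat of the one before, such that $x^i_0\ge0$ and $x^i$ strictly fits a line $A_i$;
- a line $\sigma_i$ that is good for $i$, with $0<\sigma_i(k)<\ell_i$ for $0\le k\le L$, where $\ell_i$ is the last index of $x^i$;
- the integers $r^i_k=\lfloor\sigma_i(k)\rfloor$, from which the readings at all higher levels exist, satisfy (T3), and give the required outputs.

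*Base case.* Take $\sigma_m=\lambda_m$, the train $x^m_j=D_mj$ for $0\le j\le L+1$, and $A_m(t)=D_mt-1/2$.

*Stretching level $i$.* Perturb $\sigma_i$ so that 1 and its two coefficients are linearly independent over $\mathbb Q$. A small perturbation preserves all the properties above.

For a positive integer $n$, replace
$$x^i_j\ \text{ by }\ x^i_j+nD_ij,\qquad A_i(t)\ \text{ by }\ A_i(t)+nD_it .$$
The fit stays strict, because $q_i=0$. If $i<m$, then $x^{i+1}$ is still a beat: replace $N$ by $N+nD_i\in\mathcal N_i$, which leaves every $z_j$ unchanged. The readings above level $i$ are not affected.

Put $\sigma_{i-1}=A_i\circ\sigma_i$, with the new $A_i$. This is a fixed line plus $nD_i\sigma_i$. As $n\to\infty$, the slopes of $A_i$ and $\sigma_{i-1}$ tend to infinity. For $j=r^i_k$, so do the differences
$$\sigma_{i-1}(k)-x^i_j\qquad\text{and}\qquad x^i_{j+1}-\sigma_{i-1}(k),$$
because $j<\sigma_i(k)<j+1$.

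Consider only $n$ so large that these differences are at least $4C$ and the slope of $A_i$ exceeds $2w_i$. Then:

> $(*)$ Any integer $r^{i-1}_k$ within $C$ of $\sigma_{i-1}(k)$ yields the reading $r^i_k$ and satisfies (T3).

Proposition 3 gives a train $x^{i-1}$ that has $x^i$ as a beat and strictly fits a line $A_{i-1}$. Translate it by a multiple of $D_{i-1}$ so that $x^{i-1}_0\ge0$. All terms of $x^i$ lie in $[0,\ell_{i-1}]$, so
$$4C\le\sigma_{i-1}(k)\le\ell_{i-1}-4C. \tag{5}$$
It remains to choose $n$.

*The case $i>2$.* Apply Kronecker's theorem to the two coefficients of $D_i\sigma_i/2$. For arbitrarily large $n$, the coefficients of $\sigma_{i-1}$ are so close modulo 2 to those of $\lambda_{i-1}$ that $\sigma_{i-1}$ is good for $i-1$. For such an $n$, statements $(*)$ and (5) give the data of stage $i-1$.

*The case $i=2$.* Put
$$S=A_1\circ\sigma_1,\qquad V(t)=\frac{S(t)-t-\lfloor S(0)\rfloor}{N_1}.$$
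The slope of $A_1$ exceeds $N_1$, so the slope of $V$ tends to infinity with $n$. Choose $n$ so that the slopes of $A_2$ and $V$ both exceed $\max(2w_2,\,2/\delta)$.

Let $\tilde y_k$ be the least multiple of $D_2$ greater than $V(k)$. Since $D_2<w_2$, this is a train in $G_2$ that strictly fits $V$. Since $V(0)\ge0$, we have $\tilde y_0\ge0$. Apply Proposition 3 to $\tilde y$, and translate the resulting train $\tilde x$ by $\lfloor S(0)\rfloor$. Then
$$r^0_k-S(k)=N_1\bigl(\tilde y_k-V(k)\bigr)\in[0,9w_2].$$

By Proposition 3, the lines of $x^1$ and $\tilde x$ have slopes in $(N_1,N_1+\delta/2)\subset(8-\delta,8+\delta)$. By (5) and Proposition 6, the readings $r^1_k$ exist and are within $C$ of $\sigma_1(k)$. By $(*)$, we have a tower with the required outputs. ∎

### 6.5 The receiver

*Proof of Theorem 1.* We first describe a nondeterministic finite automaton that reads the pairs of samples.

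On each wire it guesses a block of consecutive changes and checks that the gaps are at least 4. These blocks are $x^1$ and $\tilde x$. It also guesses which changes in $\tilde x$ are strobes, and this defines $\tilde y$.

Call the receiver cycles *pulses of level 0*, and the changes in $x^1$ *pulses of level 1*. For $i=2,\dots,m$, the automaton guesses a subset of the pulses of level $i-1$. These are the pulses of level $i$. Their ranks among the pulses of level $i-1$, counted from 0, form $x^i$. The reading $r^i_k$ is then the rank of the last pulse of level $i$ at or before strobe $k$.

The automaton makes four checks in parallel.

1. For each $i<m$, it runs the level-$i$ checker of Proposition 4 on $x^i$ and $x^{i+1}$, with one step per pulse of level $i-1$. It also runs the level-1 checker on $\tilde x$ and $\tilde y$.
2. It checks (T2), which says that every level has a pulse at or before the first strobe and a pulse after the last.
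3. It checks (T3) with counters that stop at $3C$. They count the pulses of level $i-1$ since the latest pulse of level $i$, and since the latest strobe.
4. For each $i\ge2$, it computes the parity of the number of level-$i$ pulses in the interval $(r^0_k,r^0_{k+1}]$. It passes these bits to $\mathcal A_F$ as letter $k$, and requires $\mathcal A_F$ to accept.

The receiver is the subset construction of this automaton. Its error states are the subsets that contain an accepting state. It reaches an error state exactly when the automaton accepts a prefix of the samples.

(a) Suppose that an error state is reached. By Proposition 1(a), the trains $x^1$ and $\tilde x$ fit lines with slopes in $[8/3,24]$. By Proposition 4, $\tilde y$ is a beat of $\tilde x$. Applying Propositions 4 and 2 alternately, each $x^{i+1}$ is a beat of $x^i$ and fits a line. The guesses therefore form a tower. Its outputs are nearly periodic by Lemma 1, and $\mathcal A_F$ accepts them. By Proposition 5(a), $F$ has a zero in positive integers.

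(b) Suppose that $F$ has such a zero. Proposition 5(b) gives a tuple of periodic sets accepted by $\mathcal A_F$. Lemma 2 gives a tower with these outputs. By Proposition 1(b), a common translate of its trains $x^1$ and $\tilde x$ occurs in a run with the stated periods. The automaton can guess this tower, so the receiver reaches an error state.

Undecidability now follows from Matiyasevich's theorem. ∎

### 6.6 Consequences

**Corollary 1. No Complete Method.** *Fix rational timing parameters and a rational $\delta\in(0,1/2]$.*

*(a) Every recursively enumerable set of $\delta$-correct designs omits a three-unit design that is even $1/2$-correct.*

*(b) For the designs of Theorem 1 that are not $\delta$-correct, no computable function of the design bounds the number of receiver cycles in a shortest failing run.*

*Proof.* (a) Otherwise the design for $F$ would be in the set exactly when $F$ has no zero in positive integers. This contradicts Matiyasevich's theorem.

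(b) Failure within a given number of cycles is a finite Boolean combination of linear inequalities in the periods, with rational coefficients. Its satisfiability is decidable. A computable bound would therefore decide $\delta$-correctness. ∎

Part (a) applies to the designs that any sound, machine-checkable proof system proves correct. This includes every sound combination of theorem proving and model checking.

For irrational $\alpha\in(0,1)$, the characteristic Sturmian word of slope $\alpha$ is given by $c_\alpha(n)=\lfloor(n+1)\alpha\rfloor-\lfloor n\alpha\rfloor$ for $n\ge1$.

**Corollary 2. Pairs of Sturmian Words.** *It is undecidable whether a given finite automaton over $\{0,1\}^2$ accepts a prefix of $(c_\alpha(n),c_\beta(n))_{n\ge1}$ for some irrational $\alpha,\beta\in(0,1)$.*

*Proof.* Set all timing parameters to 0 and take $\delta=1/2$. For a sender of irrational period $1/(8\alpha)\in[1/3,3]$, cycle $n+1$ is a change exactly when $c_\alpha(n)=1$. An automaton can thus recover the samples from the two words and simulate the receiver of Theorem 1.

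Let it also demand that the first 1 in each word has its position in $[3,23]$. This forces $1/\alpha$ and $1/\beta$ into $(3,24)$, where Theorem 1(a) applies. The run of Theorem 1(b) meets the demand, since there $1/\alpha$ and $1/\beta$ lie in $[4,12]$. ∎

## 7 A decision procedure for two clocks

The following theorem shows that Theorem 1 uses the least possible number of clocks.

**Theorem 2. Two Clocks.** *Given rational timing parameters as in Section 3.1, a rational $\delta\in[0,1)$ and a design with two units, it is decidable whether the design is $\delta$-correct.*

*Proof.* Let $H$ be a common denominator of the timing parameters. The *ticks* of unit $u$ are the multiples of $\tau_u/H$. List the positive ticks in order of time. Write $\mathtt a$ for a tick of unit 1 alone, $\mathtt b$ for a tick of unit 2 alone, and $\mathtt c$ for a common tick. Call the result the *tick word*.

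Every wire is constant on each interval $(t,t']$ between successive ticks. Every edge is a tick, and so are both ends of every sampling interval. A nondeterministic finite automaton $\mathcal B$ can therefore simulate the design from the tick word. It stores the tick counts modulo $H$, the states of the units, the pending loads and samples, the wire values, and the values seen so far in each open sampling interval. It enters an absorbing accepting state when a unit reaches an error state.

The tick word depends only on $\rho=\tau_2/\tau_1$, which ranges over
$$J=\left[\frac{1-\delta}{1+\delta},\ \frac{1+\delta}{1-\delta}\right].$$
An irrational $\rho\in J$ is interior to $J$ and gives no common positive ticks. Each prefix of its tick word then also occurs for nearby rationals. So it suffices to consider $\rho=\mu/\nu$ in lowest terms.

For this ratio the tick word is $(W_\rho\mathtt c)^\omega$. Here $W_\rho$ lists in order the points $i/\mu$ for $0<i<\mu$, written $\mathtt a$, and $j/\nu$ for $0<j<\nu$, written $\mathtt b$. In particular, $W_1$ is empty.

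The word $W_\rho$ has $\mu-1$ letters $\mathtt a$, and $\lfloor j\mu/\nu\rfloor$ of them precede the $j$-th $\mathtt b$. Hence $W_{\rho+1}$ arises from $W_\rho$ by inserting an $\mathtt a$ before each $\mathtt b$ and one at the end. By symmetry, $W_{\rho/(\rho+1)}$ arises by inserting a $\mathtt b$ before each $\mathtt a$ and one at the end.

Let $\mathcal M$ be the finite monoid of binary relations on the states of $\mathcal B$. Let $\Phi_\rho(X,Y)\in\mathcal M$ be the value of $W_\rho$ under $\mathtt a\mapsto X$, $\mathtt b\mapsto Y$. Then
$$\Phi_{\rho+1}(X,Y)=\Phi_\rho(X,XY)\,X,\qquad \Phi_{\rho/(\rho+1)}(X,Y)=\Phi_\rho(YX,Y)\,Y. \tag{6}$$

Let $\Theta$ be the closure of the endpoints of $J$ under $\theta\mapsto\theta-1$ for $\theta>1$ and $\theta\mapsto\theta/(1-\theta)$ for $\theta<1$. Both maps decrease the sum of numerator and denominator, so $\Theta$ is finite. The *type* of $\rho$ consists of the function $\Phi_\rho:\mathcal M^2\to\mathcal M$ and the signs of $\rho-\theta$ for $\theta\in\Theta$. There are finitely many types.

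By (6) and the closure of $\Theta$, the type of $\rho$ determines the types of $\rho+1$ and $\rho/(\rho+1)$. These two maps generate all positive rationals from 1. We can thus compute all types that occur.

A type tells us whether $\rho\in J$. It also gives the transition relation of $W_\rho\mathtt c$, and hence tells us whether $\mathcal B$ accepts some power of this word. The design is $\delta$-correct exactly when no occurring type has both properties. ∎

## 8 Related work

Moore [3] gave an early formal model of asynchronous communication, also with constant clock rates. Vaandrager and de Groot [4] and Brown and Pike [5] verified physical layer protocols in models with jitter. The model of Schmaltz [1], which we study here, was reused in [2]. Müller and Paul [6] verified the interfaces of a complete FlexRay-like bus. Gerke, Ehlers, Finkbeiner and Peter [7] checked the FlexRay physical layer with timed automata. These works establish the correctness of particular protocols or designs. When the length of every cycle is chosen afresh from a fixed rational interval and delays are fixed rationals, the system is a timed automaton, and safety is decidable for any number of clocks [8]. Theorem 1 shows that constant periods, although they allow fewer behaviors, lead to a harder problem.

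Unknown constant periods are parameters. Reachability in parametric timed automata is undecidable with three parametric clocks [9], also with a single bounded rational parameter [10]; see the survey [11]. Tan [12] recently proved undecidability in discrete time with two clocks and two parameters. A parametric timed automaton decides when its clocks are reset, and its guards are exact. Our receiver has neither ability. In our setting the threshold is three clocks, by Theorem 2.

Hieronymi, Ma, Oei, Schaeffer, Schulz and Shallit [13] proved that first-order statements about one Sturmian word remain decidable when the slope is quantified. Berthé, Karimov, Nieuwveld, Ouaknine, Vahanwala and Worrell [14] proved that the monadic second-order theory of any fixed tuple of Sturmian words is decidable, under an effectiveness assumption. Corollary 2 shows that quantifying two slopes destroys decidability, already for the acceptance of a finite prefix. A threshold at three also appears in the work of Hieronymi and Tychonievich [15], who define multiplication in the ordered additive reals from three rationally independent progressions. That result has addition and first-order quantifiers at its disposal. Here there is one pass of a finite automaton over inexact observations.

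Several ingredients are classical. Obtaining multiplication from addition and $\operatorname{lcm}(X,X+1)$ is an old device; see [18]. For ideal sampling, iterating beats is a form of the continued fraction analysis of Sturmian words [19]. The proof of Theorem 2 combines that analysis with the finite monoid method, as used for morphic words in [20]. The new steps are the beats that survive metastability, and the use of one strobe to turn them into arbitrarily many independent signals.

## 9 Conclusion and future work

In the constant-period model of [1], with rational timing parameters, safety can be decided for two clocks and cannot be decided for three. The negative result holds for arbitrarily small positive clock tolerances and needs no feedback between units. Sufficient digital conditions, as proposed in [1], remain a valid way to verify particular interfaces. No effective family of them can cover all correct three-clock designs.

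The construction relies on exactly constant periods and on the exact ends of the metastability window. It is a limit on reasoning in the model, and we do not claim that physical oscillators could sustain the failing runs.

Three questions remain. Our senders use separate wires, and we do not know whether one shared bus suffices. Condition (2) uses rational timing parameters, so irrational ones are not covered. Finally, we have not determined the complexity of the two-clock problem.
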